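# Trading Human Error Against Robot Error: Minimax Sampling for Learning from Supervisors with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Human-Centric (HC) sampling trains a robot on teleoperated demonstrations. Robot-Centric (RC) sampling, as in DAgger, trains it on labels added afterwards to its own rollouts, and is known to save a factor of the horizon $T$ in the compounding of the robot's errors. We show that if the supervisor is suboptimal and has memory or a hidden intent, then in the worst case this factor can be moved but not removed.

Suppose that controls are finite, that one control loses at most 1, that the supervisor is $\delta$-optimal whenever it takes over, and that a finite policy class predicts its takeovers with error $\varepsilon$ per step. On arbitrarily large state spaces, once estimation error is negligible, the minimax regret over all sampling schemes is
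$$\Theta\big(\min\{T,\ \delta+T\varepsilon+T\sqrt{\delta\varepsilon}\}\big).$$
Hence every guarantee of the form $a\delta+bT\varepsilon$ has $ab=\Omega(T)$. HC and one-step RC lie at the two ends of this tradeoff, and takeovers of intermediate length attain the rest. RC sampling alone multiplies $\delta$ by $T$, up to a logarithm of the label budget, even for a class of two policies that contains the supervisor. Finally, we show that the tradeoff can be escaped, using teleoperation only, if the robot can also learn to distinguish its own states from the supervisor's and to predict the controls in the resulting data.

## I. Introduction

In Learning from Demonstrations, a robot with per-step error $\varepsilon$ can lose $T^2\varepsilon$ when trained on the supervisor's trajectories [2]. If the supervisor can recover from mistakes, collecting labels on the robot's trajectories reduces this to order $T\varepsilon$ [3]. This is the standard argument for RC sampling.

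Laskey et al. [1] asked whether the argument survives with fallible human supervisors and expressive models. In their user study HC did better than RC. Retroactive labels agreed poorly with the same participants' teleoperated controls, with correlations of 0.60 and 0.22, and the authors suggested that RC loses the supervisor's intent. Their theorem gives a two-policy example in which DAgger can converge to the wrong policy. It leaves open what a fallible supervisor costs an arbitrary learner, and what the best way of sampling is.

To see how intent matters, consider a two-lane road on which a lane change costs $\delta$. Each driver has a preferred lane, moves into it and stays there, so every demonstration is $\delta$-optimal. Now let randomly chosen drivers label the robot's states. Half of the labels say "change lanes". A memoryless policy that fits these labels perfectly loses $T\delta/2$. RC has compounded the human's error, just as HC compounds the robot's.

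This example has easy remedies. Our main result is that the general problem has none. Let $\Pi$ be the policy class, $A$ the number of controls, and $M$ the number of controls the supervisor provides. Put $\eta=\varepsilon+\log|\Pi|/M$. Under the assumptions of Section III, we prove the following worst-case regret bounds, up to constants and capped at $T$.

| Sampling | Upper bound | Lower bound for every learner |
|---|---|---|
| HC only | $\delta+T^2\eta$ | $\delta+T^2\eta$ |
| RC only | $\min_\tau\ T\delta/\tau+T\tau\big(\varepsilon+A^{\tau-1}\log\lvert\Pi\rvert/M\big)$ | $T\delta/(1+\log_A M)$, and the row below |
| Any scheme | $\delta+T\eta+T\sqrt{\delta\eta}$ | $\delta+T\eta+T\sqrt{\delta\eta}$ |

The lower bounds in the table take $A\ge4$ and $|\Pi|\ge2$. They use large state spaces, and in them $\log|\Pi|$ is replaced by $\lfloor\log|\Pi|/\log(16M)\rfloor$. The dependence on $\delta$, $\varepsilon$ and $T$ in the last row has no logarithmic loss.

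For example, let $\delta=1$ and $\varepsilon=1/T$, so that the human and the robot each make about one mistake per episode. Fix $A$ and $|\Pi|$, and let $M\ge T^2$ be polynomial in $T$. Then the minimax regret is $\Theta(T)$ with HC, $\Theta(T/\log T)$ with RC, and $\Theta(\sqrt T)$ with the best scheme.

That scheme lets the robot drive, hands control to the human for about $\sqrt{\delta/\eta}$ steps, and restarts the learned policy at the same interval. The matching lower bound covers noise injection, adaptive interventions and output policies outside $\Pi$. For $\delta\le1$ it needs only one bit of supervisor memory.

## II. Related Work

**HC.** Quadratic compounding is due to Ross and Bagnell [2], and Rajaraman et al. [5] proved a tabular minimax version. Foster et al. [6] gave the modern analysis of cloning with the logarithmic loss, and Rohatgi et al. [7] treated misspecification in Hellinger distance. The first row of our table is essentially this known theory. We include it so that all three rows refer to one model.

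**RC.** The guarantees for DAgger [3], and the improved label complexities of Li and Zhang [9], rely on a Markov supervisor whose label is the control it would apply when in command. If such a supervisor is $\delta$-optimal, the argument of [3] bounds the regret by $\delta+(1+\delta)T\varepsilon$, where $\varepsilon$ is the on-policy error in total variation. The term $T\sqrt{\delta\varepsilon}$ is therefore caused by memory.

Recent work finds further advantages of interaction under noisy feedback [10], value realizability [11] and misspecification [12]. We instead quantify a price of interaction, which is present without label noise. Ortega et al. [13] discuss the related difference between conditioning on a control and imposing it.

**LfD Interfaces.** Handing control to the supervisor after a robot roll-in is the sampling rule of AggreVaTe [4]. HG-DAgger [14] uses uninterrupted takeovers to improve label quality, and DART [15] injects noise into teleoperation. The closest work in spirit is that of Liu et al. [16], who compare open-loop action chunks of different lengths and find a tradeoff between consistency and reactivity. Our blocks are closed-loop, and our lower bound applies to all learners.

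**Techniques.** Our weight update is Soft-Bayes [17]. We analyze it with triangular discrimination, as in [18], and with the robust test statistic of [19]. Redrawing a policy in each block extends the per-step mixtures of [8]. Hiding information in a random encoding of the state is a standard lower-bound device [20]. The square-root balance is familiar from Young's checkpoint formula [21]. Section IV-D builds on forward training [2], discriminators between state distributions [22], and the replacement of a history-dependent policy by a Markov one with the same marginals [23].

## III. Problem Statement and Background

**Modeling Choices and Assumptions.** A task has horizon $T$, a countable state space $\mathcal X$, a control set of size $A$, an initial distribution, Markov dynamics $p(x'|x,u)$ and bounded costs. The learner sees states but knows neither the dynamics nor the costs. Let
$$g_t(x,u)=Q_t^*(x,u)-V_t^*(x)$$
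be the loss from playing $u$ once and acting optimally afterwards. We choose units so that $0\le g_t\le1$. All our guarantees are independent of $|\mathcal X|$.

**Policies and State Densities.** A policy can be started at any time $s$. It then draws $u_t$ given $s$ and the history $x_s,u_s,\dots,x_t$. Private memory and random intents are absorbed into these conditional probabilities.

For a segment $y=(s,x_s,u_s,\dots,x_e,u_e)$, let $\pi(y)$ be the product of the probabilities that $\pi$ assigns to its controls. Let $P^\pi_{\nu,s,\ell}$ be the law of a segment of $\ell$ steps when $\pi$ is started at time $s$ with $x_s\sim\nu$.

**The Supervisor.** The supervisor works in *sessions*, each begun afresh. In a session it is shown consecutive states of an episode, in order, and issues a control for each. As long as its earlier controls in the session were the ones executed, its next control is drawn from a policy $\sigma$ started at the session's first step. After a disagreement we assume nothing.

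*Assumption 1 (competence).* Started at any time $s$ and any state, $\sigma$ satisfies $\mathbb E\sum_{t=s}^T g_t(x_t,u_t)\le\delta$, where $\delta\in[0,T]$.

*Assumption 2 (expressiveness).* The finite class $\Pi$ contains a policy $\pi^\circ$ such that
$$h^2\big(P^\sigma_{\nu,s,\ell},\,P^{\pi^\circ}_{\nu,s,\ell}\big)\le\varepsilon\ell$$
for all $s$, all $\ell\le T-s+1$, and every law $\nu$ of $x_s$ that some policy produces. Here $\varepsilon\in[0,1]$ and $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$.

Both total variation and KL divergence dominate $h^2$. So Assumption 2 holds if the average per-step error along the supervisor's own segments is at most $\varepsilon$ in either sense. An instance is *admissible* if it satisfies both assumptions.

A *pool supervisor* is a particularly benign case. At the start of each session it draws an operator uniformly from a finite pool, and it reports that operator's control at every state shown. Each operator is a deterministic, stationary state-feedback policy satisfying Assumption 1.

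**Objective.** The supervisor issues at most $M\ge T$ controls in total. The learner then outputs any policy $\rho$, with regret
$$R(\rho)=\mathbb E_\rho\sum_{t=1}^T g_t(x_t,u_t).$$
This is the expected cost of $\rho$ minus the optimal cost.

**HC.** Each episode is a session teleoperated from time 1.

**RC.** The robot records an episode under a policy of its choice. A session then labels a clip of it.

**General Sampling.** The learner runs $n$ episodes, where $n$ is finite but arbitrary. It may adaptively hand over control, take it back, override the supervisor's controls, and request retroactive labels.

## IV. Theoretical Analysis

We first give a family of algorithms and show that it is optimal. We then treat HC and RC on their own, and finally give a condition under which the tradeoff disappears.

### A. Sampling by Takeover

Each restart of the supervisor may cost another $\delta$. On the other hand, a restart ends the consequences of the robot's earlier errors. The following algorithm balances the two.

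Fix $\tau\in\{1,\dots,T\}$ and divide the horizon into $B=\lceil T/\tau\rceil$ blocks of length $\tau$, the last possibly shorter. Given weights $w_i$ on $\Pi$, let $\rho_i$ be the policy that starts a fresh draw from $w_i$ at the beginning of each block. Put $p_i(y)=\sum_\pi w_i(\pi)\pi(y)$. Starting from uniform $w_1$, repeat two steps for $i=1,\dots,N$, where $N=\lfloor M/\tau\rfloor$.

*Step 1.* Choose a block uniformly. Run $\rho_i$ up to that block, let the supervisor teleoperate through it, and record the segment $y_i$.

*Step 2.* Set
$$w_{i+1}(\pi)=w_i(\pi)\,\frac{p_i(y_i)+\pi(y_i)}{2p_i(y_i)},$$
leaving the weights unchanged if $p_i(y_i)=0$.

The output $\hat\rho$ is $\rho_i$ for a uniformly random $i$.

**Theorem IV.1.** *On every admissible instance, with $\eta=\varepsilon+\log|\Pi|/M$,*
$$\mathbb E R(\hat\rho)\le \frac{8T\delta}{\tau}+288\,T\tau\eta. \tag{1}$$
*In particular:*

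- *Taking $\tau=\lceil\sqrt{\delta/\eta}\,\rceil$, clipped to $[1,T]$, gives $O(\delta+T\eta+T\sqrt{\delta\eta})$. If $\eta=0$, take $\tau=T$.*
- *Taking $\tau=T$ uses only HC sampling and gives $O(\delta+T^2\eta)$.*
- *For each $\tau$, a variant using only RC sampling satisfies (1) with $\eta$ replaced by $\varepsilon+A^{\tau-1}\log|\Pi|/M$.*

*Proof.* Let $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$, with $0/0=0$. Then $\Delta\le4h^2$. By Cauchy–Schwarz,
$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le\sqrt{\Delta(P,Q)\,(\mathbb E_P\phi^2+\mathbb E_Q\phi^2)}. \tag{2}$$
If $0\le\phi\le1$, the right side is at most $\frac13(\mathbb E_P\phi+\mathbb E_Q\phi)+\frac34\Delta(P,Q)$, and so
$$\mathbb E_P\phi\le2\,\mathbb E_Q\phi+2\Delta(P,Q). \tag{3}$$

Condition on the rounds before $i$. Let $\lambda(y)$ be $1/B$, times the probability that $\rho_i$ enters the block of $y$ at its first state, times the transition probabilities along $y$. The segment laws under the supervisor, under $\pi^\circ$ and under $\rho_i$ are
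$$H=\lambda\sigma,\qquad Q=\lambda\pi^\circ,\qquad P=\lambda p_i.$$
Put $D_i=\Delta(P,Q)$ and $D^\circ=\Delta(H,Q)$. Averaging Assumption 2 over the blocks gives $D^\circ\le4\varepsilon\tau$.

We first bound $D_i$ on average. Let $f_i=(\pi^\circ-p_i)/(\pi^\circ+p_i)\in[-1,1]$. The inequality $\log a\ge1-1/a$ gives
$$\log\frac{w_{i+1}(\pi^\circ)}{w_i(\pi^\circ)}\ge f_i(y_i).$$
If $p_i(y_i)=0$, both sides vanish, since all weights are positive. Therefore
$$\sum_{i=1}^N f_i(y_i)\le\log|\Pi|. \tag{4}$$

We have $\sum(Q+P)f_i=0$ and $\sum(Q-P)f_i=\sum(Q+P)f_i^2=D_i$. Hence $\mathbb E_Qf_i=D_i/2$ and $\mathbb E_Qf_i^2\le D_i$. By (3), $\mathbb E_Hf_i^2\le2D_i+2D^\circ$. Using (2) and $\sqrt{ab}\le a/12+3b$,
$$\mathbb E_Hf_i\ge\frac{D_i}2-\sqrt{(3D_i+2D^\circ)D^\circ}\ge\frac{D_i}4-4D^\circ.$$
Since $y_i\sim H$, taking expectations in (4) yields
$$\frac1N\sum_{i=1}^N\mathbb ED_i\le\frac{4\log|\Pi|}{N}+64\,\varepsilon\tau. \tag{5}$$

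Next let $G(y)\in[0,\tau]$ be the sum of the gaps $g_t$ along $y$. Then $R(\rho_i)=B\,\mathbb E_PG$. Since gaps are nonnegative, Assumption 1 gives $\mathbb E_HG\le\delta$. Applying (3) twice to $G/\tau$,
$$\mathbb E_PG\le2\,\mathbb E_QG+2\tau D_i\le4\delta+16\,\varepsilon\tau^2+2\tau D_i.$$
Now (1) follows from (5), $B\le2T/\tau$ and $N\ge M/(2\tau)$.

In the RC variant, the robot plays uniformly random controls during the chosen block, and the supervisor labels that block afterwards. Let $\ell$ be the block's length. Accept the round if the first $\ell-1$ labels equal the executed controls and an independent coin of bias $A^{-(\tau-\ell)}$ lands heads. Update the weights only in accepted rounds, using the segment of states and labels.

A round is accepted with segment $y$ with probability exactly $A^{-(\tau-1)}H(y)$. So (5) holds with $\log|\Pi|$ multiplied by $A^{\tau-1}$, and the rest of the proof is unchanged. ∎

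### B. No Sampling Scheme Does Better

Consider a robot working with a tool. On rare occasions, which it cannot recognize, its control makes the tool slip. It cannot see the slip, and it works badly from then on. The supervisor never lets the tool slip, but regrasps it whenever it takes over, at cost $\delta$. A robot that regrasps every $\tau$ steps pays about $T\delta/\tau$ for regrasping and $T\tau\varepsilon$ for undetected slips. We show that no data can improve on this choice, even when the state is fully observed.

Write $\psi(\eta)=\min\{T,\ \delta+T\eta+T\sqrt{\delta\eta}\}$.

**Theorem IV.2.** *There is a universal constant $c>0$ with the following property. Fix $T$, $M\ge T$, $n\ge1$, $A\ge3$, $\delta$, $\varepsilon$, and an integer $0\le d\le M$. There are a finite state space and a class with $|\Pi|\le(8M)^d$ such that every learner using general sampling has*
$$\mathbb ER(\hat\rho)\ge c\,\psi(\varepsilon+d/M)$$
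*on some admissible instance.*

*For $d=0$ and a sufficiently large control set, this remains true for pool supervisors, even if the learner is shown the cost of every control at every state visited in training.*

In the constructions, each step carries a *type* $j$, drawn independently and uniformly from $\{1,\dots,J\}$. A uniformly random set $S$ of $m$ types is *hard*. Put $\alpha=m/J$.

**Lemma IV.3.** *Let $T\le M'\le J/8$ and $1\le m\le J/4$. Suppose the training record depends on $S$ only through the membership of $M'$ adaptively chosen distinct types, and includes these memberships. Call the other types unseen. Call the record good if at least $m/2$ hard types are unseen.*

*(a) The record is good with probability at least $3/4$.*

*(b) Given a good record, any fixed guesses for the membership of $\ell$ distinct unseen types contain an error with probability at least $\min\{1/2,\ \ell\alpha/4\}$.*

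*(c) Given any record, any $W\le T$ fixed steps of the test episode contain at least $W/2$ distinct unseen types with probability at least $1/2$.*

*Proof.* By symmetry, the expected number of hard types found is $M'm/J\le m/8$. Markov's inequality gives (a).

Given the record, the remaining hard types form a uniform subset of the unseen types. A guess of "hard" is therefore right with probability at most $m/(J-M')<1/2$. If every guess is "not hard", all are right with probability at most $(1-\alpha/2)^\ell\le e^{-\ell\alpha/2}$. This gives (b).

Each of the $W$ steps has a seen or repeated type with probability at most $(M'+W)/J\le1/4$. Markov's inequality gives (c). ∎

*Proof of Theorem IV.2.* We give one random instance for each term of $\psi$ and use whichever gives the largest bound. Each instance has a zero-cost control at every state, so gaps equal costs. The controls are $0$, $1$ and $\mathsf{reset}$. Further controls are copies of $\mathsf{reset}$.

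*Parameters.* Let $\eta=\varepsilon+d/M$. If $\eta=0$, only Instance 1 is needed. Otherwise let $M'=M$ and distinguish two cases.

- If $d/M\ge\varepsilon$, take $J=8M$ and $m=d$. Let $\Pi$ contain the supervisor for each possible $S$.
- If $d/M<\varepsilon$, take $J\ge\max\{8M',4/\varepsilon\}$ and $m=\lfloor\varepsilon J/4\rfloor$. Let $\Pi$ contain only the supervisor for $S=\emptyset$.

In both cases $\alpha\ge\eta/16$. The supervisors in Instances 2 and 3 use $S$ only to evaluate $\mathbf 1_S(j)$ at the current type. So each issued control reveals at most one membership, and we reveal extra ones to reach exactly $M'$.

Assumption 2 is trivial in the first case. In the second, a segment of $\ell$ steps contains a hard type with probability at most $\ell\alpha\le\ell\varepsilon/4$, and this bounds $h^2$.

*Hiding two bits in the state.* Some states contain a pair $(f,b)\in\{0,1\}^2$. Partition $4Y$ codes uniformly at random into four classes of size $Y$, one for each pair. At each step, the state holds a fresh uniform code from the class of $(f,b)$. For each fixed partition this is a fully observed Markov system.

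Condition on the entire past, including all hidden pairs, and on the next pair. If $k$ distinct codes have appeared, the next code is a repeat with probability at most $k/Y$. Otherwise, by symmetry of the partition, it is uniform among the unused codes.

So training and one test episode can be coupled with an *ideal experiment* in which codes are drawn without replacement, independently of everything else. The coupling fails with probability at most $(n+1)^2T^2/Y$. For large $Y$ this changes the expected regret by an arbitrarily small amount, and we work in the ideal experiment.

*Instance 1: the term $\delta$.* The state hides a fresh fair bit $b$. Control $b$ is free and every other control costs $\delta/T$. The supervisor always plays $0$, and $\Pi$ consists of this policy. Every learner has regret at least $\delta/2$.

*Instance 2: the term $T\alpha$.* The state is the type $j$. Control $\mathbf 1_S(j)$ is free, the others cost 1, and the supervisor plays the free control. A test type is unseen with probability at least $7/8$. By Lemma IV.3(a,b), the regret is at least $\frac34\cdot\frac78\cdot\frac{T\alpha}4\ge T\alpha/7$.

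*Instance 3: the cross term.* Put $\delta'=\min\{\delta,1/\alpha\}$, so that
$$T\sqrt{\delta'\alpha}=\min\{T,\ T\sqrt{\delta\alpha}\}.$$
Let $W=\lceil4\sqrt{\delta'/\alpha}\,\rceil$. If $\delta'<\alpha$, then $T\sqrt{\delta'\alpha}\le T\alpha$ and Instance 2 suffices. Otherwise $W\le5\sqrt{\delta'/\alpha}$. If in addition $2W>T$, then $T\sqrt{\delta'\alpha}\le10\delta$ and Instance 1 suffices. We may therefore assume
$$2W\le T,\qquad 4\delta'\le W\le5\sqrt{\delta'/\alpha},\qquad \alpha W\le5.$$

Let $L=\lceil\delta'\rceil$. The state consists of a type $j$, a counter modulo $L$, a hidden flag $f$, and a hidden fresh fair bit $b$. The counter and the flag start at 0. The controls act as follows.

- $\mathsf{reset}$ costs $\delta'/L$ and increments the counter. If the counter wraps to 0, the flag is cleared. Otherwise the flag is unchanged.
- If $f=0$, control $\mathbf 1_S(j)$ is free. The other binary control costs 1 and raises the flag.
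- If $f=1$, control $b$ is free and control $1-b$ costs 1. The flag stays raised.

In every session the supervisor issues $L$ resets and then issues $\mathbf 1_S(j)$ at each step. Under teleoperation, from any state, the resets clear the flag and all later controls are free. So Assumption 1 holds. The supervisor never reads the code, so neither the class nor the issued controls reveal the partition.

Condition on a good record and on the types, codes and controls of the test episode. The robot observes only types, codes and a counter determined by its own controls. Hence the law of $S$ is still its law given the record, and the bits $b$ are still independent and fair.

Cut the episode into $\lfloor T/(2W)\rfloor\ge T/(4W)$ windows of length $2W$. Call a window *serviced* if the counter wraps in it. Call it *rich* if its first half contains at least $W/2$ distinct unseen types. Each wrap requires $L$ resets, so the total cost of resets is at least $\delta'$ times the number of serviced windows.

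Consider a rich window that is not serviced. It contains at most $L-1\le W/4$ resets. So in its first half the robot plays binary controls on at least $W/4$ distinct unseen types. By Lemma IV.3(b), with probability at least $\alpha W/16$ one of these controls differs from $\mathbf 1_S(j)$.

In that event the flag is raised throughout the second half. That half contains at least $3W/4$ binary controls, each of expected cost $1/2$. The expected cost of the binary controls in the window is therefore at least
$$\frac{\alpha W}{16}\cdot\frac{3W}{8}\ge\frac{3\delta'}8.$$

Thus every rich window, serviced or not, accounts for at least $3\delta'/8$. By Lemma IV.3(a,c),
$$\mathbb ER(\hat\rho)\ge\frac34\cdot\frac12\cdot\frac{T}{4W}\cdot\frac{3\delta'}8\ge\frac{T\sqrt{\delta'\alpha}}{150}.$$
The three instances together give a constant multiple of $\psi(\alpha)\ge\psi(\eta)/16$. Some realization of $S$ and the partition attains at least the average. This proves the first claim.

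*Pool supervisors and visible costs.* Let $d=0$. Take $M'=nT$ and reveal the membership of every type met in training. All training flags, costs and labels are determined by these memberships, the executed controls and independent randomness. So Lemma IV.3 still applies. The supervisors of Instances 1 and 2 are already single operators.

In Instance 3, use $Z\ge2/\varepsilon$ copies $\mathsf{reset}_1,\dots,\mathsf{reset}_Z$. Add to the state a visible register $r$, initially 0, holding the index of the reset that last wrapped the counter. Operator $z$ plays $\mathbf 1_S(j)$ if $r=z$ and $f=0$, and plays $\mathsf{reset}_z$ otherwise. From any state it pays for at most $L$ resets and nothing else.

Let $\Pi$ consist of the policy that draws $z$ uniformly, plays $\mathsf{reset}_z$ until $r=z$, and then plays $0$. Couple its $z$ with the supervisor's. The two agree unless $r=z$ at the start or a hard type occurs. Hence $h^2\le1/Z+\ell\alpha\le\varepsilon\ell$. The register is determined by the robot's own controls, so the analysis of the test episode is unchanged. ∎

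**Corollary IV.4.** *Fix $T$, $A\ge3$ and $a,b>0$. Suppose that for all $\delta$ and $\varepsilon$, some learner with finite budgets independent of $|\mathcal X|$ has regret at most $a\delta+bT\varepsilon$ on all admissible instances with $|\Pi|=1$. Then $ab\ge c^2T/4$.*

*Proof.* Choose $\delta,\varepsilon\in(0,1]$ with $a\delta=bT\varepsilon$. Theorem IV.2 gives $cT\sqrt{\delta\varepsilon}\le a\delta+bT\varepsilon=2\sqrt{abT\delta\varepsilon}$. ∎

Theorem IV.1 attains $(a,b)=(8T/\tau,\ 288\tau)$ for every $\tau$. So the whole curve between one-step RC and HC is optimal up to a constant.

The pool construction also shows why this is consistent with the analysis of DAgger. A robot that consults a fresh operator at each step receives predictable labels, but they nearly always tell it to regrasp. A robot that stays with one operator reaches states where that operator's control depends on a flag the class cannot read. These correspond to the two costs of RC proposed in [1]: lost intent, and recovery states that are harder to learn.

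### C. HC and RC on Their Own

Takeovers are needed to reach the optimal rate. The RC bound below holds with no misspecification, so greater expressiveness cannot remove it.

**Theorem IV.5.** *Fix $T$, $M\ge T$ and $\delta$.*

*(i) For every $A\ge4$ there are two admissible instances with pool supervisors and $\varepsilon=0$, sharing a class with $|\Pi|=2$, such that every RC learner satisfies, on one of them,*
$$\mathbb ER(\hat\rho)\ge\frac T4\min\Big\{1,\ \frac{\delta}{2+4\log_AM}\Big\}.$$

*(ii) For $A$, $\varepsilon$ and $d$ as in Theorem IV.2, there is a class with $|\Pi|\le2(8M)^d$ such that every HC learner satisfies, on some admissible instance,*
$$\mathbb ER(\hat\rho)\ge c'\min\{T,\ \delta+T^2(\varepsilon+d/M)\},$$
*where $c'>0$ is universal.*

*Proof.* (i) The controls are $0$, $1$ and $A-2$ letters. Put $L=\lceil\log_{A-2}(2M^2)\rceil$ and $\kappa=\min\{1,\delta/L\}$. Since $A-2\ge\sqrt A$, we have $L\le2+4\log_AM$.

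The state is a string of $L$ letters, with a fixed initial value. Playing a letter appends it, drops the oldest letter, and costs $\kappa$. The binary controls leave the state unchanged. In instance $\theta\in\{0,1\}$, control $\theta$ is free and control $1-\theta$ costs 1.

There is one operator for each string $z$. At state $z$ it plays $\theta$. At any other state it finds the longest suffix of the state that is a prefix of $z$, and plays the next letter of $z$. This reaches $z$ within $L$ steps from anywhere, at cost at most $\delta$. Let $\Pi$ consist of the two resulting supervisors.

Run the learner on both instances with the same randomness. The runs coincide until a labeled state equals the string of its session's operator. There are at most $M$ sessions, and each concerns at most $T\le M$ states recorded before its operator was drawn. So a match occurs with probability at most $M^2(A-2)^{-L}\le1/2$.

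Without a match, both runs output the same policy. The dynamics do not depend on $\theta$, and the costs of any control in the two instances sum to at least $\kappa$. The two expected regrets therefore sum to at least $\kappa T/2$.

(ii) We adapt the construction of [2]. The state is a type and a visible flag, initially down. While the flag is down, $\mathbf 1_S(j)$ is free, and any other control costs 1 and raises the flag permanently. Once it is raised, a fixed, uniformly random $\theta\in\{0,1\}$ is free and the other controls cost 1. The supervisor always plays the free control. Choose $J$, $m$ and $\Pi$ as in Theorem IV.2, including both values of $\theta$ in the class.

Demonstrations never raise the flag, so they reveal nothing about $\theta$. Condition on the record, the test types and the robot's private randomness, and consider the controls the robot would play if the flag stayed down. By Lemma IV.3, it errs within the first $\lceil T/2\rceil$ steps with overall probability at least $\frac38\min\{1/2,\ T\alpha/16\}$. Its expected cost is then at least $1+\lfloor T/2\rfloor/2\ge T/4$. Instance 1 supplies the term $\delta$. ∎

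### D. Escaping the Tradeoff with a Gate

In Theorem IV.2 the robot cannot tell when it has left the supervisor's distribution. If it can learn this, the supervisor needs to be restarted only where the robot has excess probability. The following procedure does so using teleoperation alone. It needs Assumption 1 but not Assumption 2.

For $t=1,\dots,T$ in order, we learn a *gate* $q_t:\mathcal X\to[0,1]$ and then a Markov policy $\pi_t$. The gate determines a handover probability $b_t$ and a continuation probability $k_t$:
$$(b_t,k_t)=\begin{cases}(2-1/q_t,\ 1)&\text{if }q_t\ge1/2,\\ (0,\ q_t/(1-q_t))&\text{if }q_t<1/2.\end{cases}$$

In *trial $s$*, the robot drives until time $s$. It then hands over with probability $b_s(x_s)$, and otherwise the trial ends. At each later time $t$, the supervisor keeps control with probability $k_t(x_t)$, and otherwise the trial ends. Define:

- $d_t(x)$, the robot's state distribution under $\pi_1,\dots,\pi_{t-1}$;
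- $n_t(x)$, the probability that the supervisor brings the system to $x_t=x$, summed over trials $s<t$;
- $m_t(x,u)$, the probability that the supervisor issues $u$ at $x_t=x$, summed over trials $s\le t$.

The state marginal of $m_t$ is $m_t(x)=k_t(x)n_t(x)+b_t(x)d_t(x)$.

*Step 1.* Fit $q_t$ to $q_t^*=d_t/(d_t+n_t)$, with $q_1\equiv1$. This is binary regression. To sample, draw $s\le t$ uniformly and run trial $s$. Record $(x_t,1)$ if $s=t$. Record $(x_t,0)$ if $s<t$ and the supervisor brings the system to time $t$.

*Step 2.* Fit $\pi_t$ to the pairs $(x_t,u_t)$ issued by the supervisor in uniformly chosen trials $s\le t$. Their law is proportional to $m_t$.

The population errors of these two supervised problems are
$$\gamma_t=\sum_x\big(d_t(x)+n_t(x)\big)\,|q_t(x)-q_t^*(x)|,\qquad \varepsilon_t=\sum_{x,u}|m_t(x)\pi_t(u|x)-m_t(x,u)|.$$

**Theorem IV.6.** *For any supervisor satisfying Assumption 1, and any gates and policies produced as above,*
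$$R(\pi_1,\dots,\pi_T)\le\delta+(1+\delta)\sum_{t=1}^T(\varepsilon_t+4\gamma_t).$$

*Proof.* Put $\nu_t=d_t+n_t$, so that $d_t=q_t^*\nu_t$ and $n_t=(1-q_t^*)\nu_t$. Substituting either case of the definition of $(b_t,k_t)$ gives
$$m_t(x)-d_t(x)=\nu_t(x)\,\frac{q_t(x)-q_t^*(x)}{\max\{q_t(x),\,1-q_t(x)\}}.$$
Hence $\sum_x|m_t(x)-d_t(x)|\le2\gamma_t$, regardless of errors at earlier times. It follows that
$$\sum_{x,u}|d_t(x)\pi_t(u|x)-m_t(x,u)|\le\varepsilon_t+2\gamma_t. \tag{6}$$
Applying the dynamics to both measures gives $\|d_{t+1}-n_{t+1}\|_1\le\varepsilon_t+2\gamma_t$.

Let $\beta_t=\sum_xb_t(x)d_t(x)$ be the probability of a handover in trial $t$. Wherever $b_t>0$ we have $k_t=1$, and so $b_td_t=m_t-n_t$ there. Thus $\beta_1=1$, and $\beta_t\le2\gamma_t+\|d_t-n_t\|_1$ for $t>1$. Summing,
$$\sum_t\beta_t\le1+\sum_t(\varepsilon_t+4\gamma_t).$$

After each handover the supervisor accumulates expected gap at most $\delta$, and ending a trial early only removes nonnegative terms. Therefore
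$$\sum_t\sum_{x,u}m_t(x,u)g_t(x,u)\le\delta\sum_t\beta_t.$$
By (6) and $0\le g_t\le1$, the robot's regret exceeds the left side by at most $\sum_t(\varepsilon_t+2\gamma_t)$. ∎

For $\delta\le1$, the supervisor's error is paid once and the learning errors add linearly. The gates are not needed at test time. Like the theorems of [2], this is a reduction to supervised learning. It does not assert that $\varepsilon_t$ and $\gamma_t$ can always be made small, and Theorem IV.2 shows that Assumption 2 does not suffice for that.

## V. Discussion and Future Work

Laskey et al. suggested that HC is preferable when models are expressive and supervisors are fallible. In our model this takes a quantitative form. Once estimation error is negligible, HC is minimax optimal when $\delta\ge T^2\varepsilon$, and one-step RC is minimax optimal when $\delta\le\varepsilon$. In between, takeovers of length about $\sqrt{\delta/\varepsilon}$ are optimal, and both pure strategies can be polynomially worse. The results also apply to algorithmic supervisors that satisfy the assumptions, such as a randomized planner that commits to one near-optimal plan per call.

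The bounds are worst-case, and we make no claim that they account for the particular success rates in [1]. Several questions remain. The estimation terms in Theorems IV.1 and IV.2 differ by a factor of order $\log M$, and we have no matching estimation term for classes with fewer than $8M$ policies. The takeover algorithm enumerates $\Pi$ and needs the ratio $\delta/\eta$ to set its block length. Finally, for continuous controls with errors measured in distance, the optimal takeover length is open.

## References

[1] M. Laskey, C. Chuck, J. Lee, J. Mahler, S. Krishnan, K. Jamieson, A. Dragan, K. Goldberg. Comparing human-centric and robot-centric sampling for robot deep learning from demonstrations. arXiv:1610.00850.

[2] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[3] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

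[4] S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

[5] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990.

[6] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.

[7] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.

[8] Y. Li, C. Zhang. On efficient online imitation learning via classification. arXiv:2209.12868.

[9] Y. Li, C. Zhang. Interactive and hybrid imitation learning: provably beating behavior cloning. arXiv:2412.07057.

[10] V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.

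[11] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

[12] H. Zhang, J. Gai, J. Kim, B. Liu, A. Risteski. When does online imitation learning help in LLM post-training? arXiv:2606.30445.

[13] P. Ortega et al. Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819.

[14] M. Kelly, C. Sidrane, K. Driggs-Campbell, M. Kochenderfer. HG-DAgger: interactive imitation learning with human experts. arXiv:1810.02890.

[15] M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: noise injection for robust imitation learning. CoRL, 2017.

[16] Y. Liu, J. I. Hamid, A. Xie, Y. Lee, M. Du, C. Finn. Bidirectional decoding: improving action chunking via guided test-time sampling. arXiv:2408.17355.

[17] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

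[18] D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[19] A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. AISTATS, 2021.

[20] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.

[21] J. W. Young. A first order approximation to the optimum checkpoint interval. Communications of the ACM, 1974.

[22] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[23] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. Annals of Mathematical Statistics, 1966.
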